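\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Cj}{C_{\mathrm{JIQ}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Join-Idle-Queue with Identical Servers in Heavy Traffic: The Exact Delay Constant and, for Unit Service, a Fractional-Power Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Join-idle-queue (JIQ) is known not to be heavy-traffic delay optimal for a fixed number $N$ of servers. We determine how much it loses. Consider identical servers in slotted time, with bounded, aperiodic and nondegenerate arrival and service laws and capacity slack $\epsilon$. We show that the mean total queue length is $(\Cj+o(1))/\epsilon$, where $\Cj$ is a convex combination of the constants for resource pooling and random routing, with a weight given by the undershoot of a one-dimensional random walk. We then bound the next term from below. For $N\ge3$ and unit service, under mild conditions on the arrivals, it is at least of order $\epsilon^{-\alpha}$ for an explicit $\alpha\in(0,1)$. This bound is tight for $N=3$, and for larger $N$ under an explicit condition. The condition always holds for Poisson arrivals and exponential service. In that case, for every $N\ge3$, the mean number of jobs at load $\rho\uparrow1$ is
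\[
\frac{2N}{N+1}\cdot\frac1{1-\rho}+\Theta\Big((1-\rho)^{-\frac4\pi\arctan\frac1N}\Big).
\]
We also construct three-server systems in which JIQ attains the pooled limit, but exceeds the pooled queue length by $\Theta(\epsilon^{-\alpha})$ with $\alpha>1/2$.
\end{abstract}

\section{Introduction}

A dispatcher that serves parallel queues must trade delay against communication. The join-idle-queue (JIQ) policy \cite{lu,stolyar} uses very little communication. A server reports only when it becomes empty. New jobs go to an empty server if there is one, and to a random server otherwise. The usual benchmark at high load is the resource-pooled system, in which all servers share one queue. A policy is heavy-traffic delay optimal if its mean total queue length is asymptotic to the pooled one as the capacity slack $\epsilon$ tends to zero \cite{es}.

Zhou, Wu, Tan, Sun and Shroff \cite{source} identified a class $\Pi$ of such policies. Their proof bounds the excess over the pooled queue length by $O(\epsilon^{-1/2})$. They also proved that JIQ is not optimal, using two servers with constant service and sufficiently variable arrivals \cite[Theorem 2]{source}. Zhou, Tan and Shroff \cite{zts} later showed, for any number of identical servers, that JIQ lies strictly between pooling and random routing when slots without arrivals have positive probability. Neither result gives the size of the loss. We ask how far the lower bound on JIQ can be pushed, and obtain the following answers for identical servers with bounded arrivals and service.

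\begin{itemize}
\item We find the exact heavy-traffic constant for every $N\ge2$ and all aperiodic, nondegenerate laws (Theorem \ref{thm:first}). In the model of \cite{source}, JIQ attains the pooled limit exactly when, under the limit law, every slot brings a job and no server can complete more than one. Its ratio to the pooled limit is at most $2-1/N$ for unit service and is unbounded in general.

\item For $N\ge3$ and unit service (Assumption \ref{as:unit}), we prove that the second-order term is at least of order $\epsilon^{-\alpha}$, where $\alpha\in(0,1)$ is an explicit ratio of angles (Theorem \ref{thm:second}). The term comes from slots in which two servers are idle while others have long queues. We prove a matching upper bound for $N=3$, for every $N\ge3$ with Poisson arrivals and exponential service, and under explicit conditions in the remaining cases.

\item We construct three-server systems in which JIQ attains the pooled limit with excess $\Theta(\epsilon^{-\alpha})$, where $\alpha$ is arbitrarily close to $\frac4\pi\arctan\frac12\approx0.59$ (Proposition \ref{prop:example}). So the negative result of \cite{source} does not extend to all arrival laws. Where it fails, JIQ can still converge polynomially more slowly than the rate proved for $\Pi$.
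\end{itemize}

Sections \ref{sec:related} and \ref{sec:notation} cover earlier work and notation, and Section \ref{sec:model} gives the model. The results are stated in Section \ref{sec:main}, evaluated in Section \ref{sec:num} and proved in Section \ref{sec:proofs}. The longer proofs of lemmas are in the Appendix.

\subsection{Related work: constants and error terms}\label{sec:related}

\textbf{JIQ at high load:} The closest results are those of \cite{source,zts} described above. The proof in \cite{source} compares the drifts of $(Q_1+Q_2)^2$ and $(Q_1-Q_2)^2$, and our quadratic test function develops that idea. More is known when $N\to\infty$. In the Halfin--Whitt regime, JIQ has the same diffusion limit as join-shortest-queue (JSQ) \cite{mukherjee}. When the spare capacity stays fixed, Gupta and Walton \cite{gw} predicted, and You \cite{you} proved, that the limiting mean wait under JIQ is twice that of the $M/M/N$ queue. This agrees with the large-$N$ limit of our factor $2N/(N+1)$.

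\textbf{Error terms:} We use the drift method of Eryilmaz and Srikant \cite{es}. For JSQ, Hurtado-Lange, Varma and Maguluri \cite{hvm} used it to bound the second-order term by $O(\log(1/\epsilon))$. Such bounds rest on state-space collapse. We instead estimate the stationary mass near each face of the orthant.

\textbf{Processes in a wedge:} The exponent $\alpha$ and the associated harmonic function are those of Varadhan and Williams \cite{vw} for reflected Brownian motion in a wedge. Williams \cite{williams} found the invariant density of that process, which is homogeneous of degree $-\alpha$. Perturbing such harmonic functions to study reflected random walks in two dimensions is an established technique \cite{aim}. Our task is to obtain stationary bounds for a pair of queues inside an $N$-dimensional chain, uniformly as the drift vanishes. We use no diffusion limit theorem.

\subsection{Notations}\label{sec:notation}

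Vectors are in boldface, $\norm{\cdot}$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector and $\ind$ is an indicator. We write $\E[Z;D]=\E[Z\ind_D]$. For a function $F$ of the state, $\Delta F$ is its change in one slot and $\D F=\E[\Delta F\mid\Q]$ is its drift. The letters $c$ and $C$ denote positive constants that do not depend on $\epsilon$ or on the state, and may change from line to line. The symbols $O$, $\Theta$ and $\asymp$ hide such constants. All estimates are for sufficiently small $\epsilon$.

\section{Model and Definitions}\label{sec:model}

\subsection{Model Description}

There are $N\ge2$ servers, with queue lengths $\Q(t)=(Q_1(t),\dots,Q_N(t))$ at the start of slot $t$. In that slot $A(t)$ jobs arrive, and server $n$ can complete $S_n(t)$ jobs.

\begin{assumption}[Arrival and Service Processes]\label{as:basic}
The vectors $(A(t),S_1(t),\dots,S_N(t))$ are i.i.d.\ over time, with entries in $\{0,\dots,B\}$ for a fixed $B$. Their law is invariant under permutations of the servers. The mean $\E S_n=\mu>0$ is fixed, and $\E A=\lambda=N\mu-\epsilon$. As $\epsilon\downarrow0$, the law converges to a \emph{limit law} under which $\zeta:=\mathrm{Var}(A-\sum_nS_n)>0$.
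\end{assumption}

\begin{assumption}[Aperiodicity]\label{as:gcd}
Under the limit law, the possible values of $A$ and $S_1$, taken together, have greatest common divisor one.
\end{assumption}

Server $n$ is \emph{idle} if $Q_n=0$. JIQ chooses $J(t)$ uniformly among the idle servers, or among all servers if none is idle. The choice is independent of the current arrivals and service. As in \cite{source}, the whole batch joins the chosen queue:
\[
Q_n(t+1)=\big[Q_n(t)+A(t)\ind\{J(t)=n\}-S_n(t)\big]^+ .
\]
Let $W=\sum_nQ_n$, and let $I$ be the number of idle servers. Expectations of functions of $\Q$ are taken under a stationary distribution. One exists by Lemma \ref{lem:stat}, and our results hold for any choice of it.

Two cases are of particular interest.
\begin{itemize}
\item In the \emph{independent model}, $A,S_1,\dots,S_N$ are independent. This is the homogeneous model of \cite{source}. We write $p_0=\PP(A=0)$ under the limit law.
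\item In the \emph{Markovian model}, $\mu=1/(2N)$, the entries are in $\{0,1\}$, and at most one of them is nonzero. This is the uniformized chain for Poisson arrivals and exponential service at load $\rho=1-2\epsilon$. It has the same stationary law as the continuous-time system.
\end{itemize}

\subsection{Definitions}

Let $J$ be uniform on all servers, and put $X_n=A\ind\{J=n\}-S_n$. Then $\E X_n=-\epsilon/N$. Under the limit law, the covariance matrix $\Gamma$ of $\X$ has a common diagonal entry $v$ and a common off-diagonal entry, which we write as $-\gamma v$. Its eigenvalues are $\zeta/N$ and $\frac12\E(X_1-X_2)^2\ge\E A^2/N$, so it is positive definite. Direct computation gives
\begin{equation}\label{eq:params}
\begin{aligned}
&\text{independent model:}&& v=\frac\zeta N+(N-1)\mu^2,\quad \gamma=\frac1{N-1+\kappa},\quad\text{where }\kappa:=\frac{\zeta}{N\mu^2};\\
&\text{Markovian model:}&& \zeta=1,\quad v=\frac1N,\quad\gamma=0 .
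\end{aligned}
\end{equation}

By the single-server heavy-traffic formula, $\epsilon$ times the mean total queue length tends to $\zeta/2$ in the pooled system and to $N^2v/2$ under random routing.

\begin{definition}[Pooled Limit]
JIQ \emph{attains the pooled limit} for a given family of laws if $\epsilon\E W\to\zeta/2$.
\end{definition}

Heavy-traffic delay optimality in the sense of \cite{source} requires this for every family.

\begin{definition}[Undershoot]
Start a random walk with steps distributed as $X_1$ at $q\in\mathbb Z$. Stop it when it first lies in $(-\infty,0]$, and let $\phi_\epsilon(q)$ be the mean absolute value of its final position. In particular, $\phi_\epsilon(q)=-q$ for $q\le0$. Put $u_\epsilon=\E\phi_\epsilon(A-S_1)$, and let $u$ be the same quantity under the limit law.
\end{definition}

Thus $u$ is the mean service that a server wastes from one idle slot to its next, if the other servers stay busy. If $S_1\le1$, the walk cannot jump over zero, and $u=\PP(A=0,S_1=1)$. This equals $\mu p_0$ in the independent model and $\mu$ in the Markovian model.

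\section{Main Results}\label{sec:main}

\subsection{The Heavy-Traffic Constant of JIQ}

\begin{theorem}\label{thm:first}
Under Assumptions \ref{as:basic} and \ref{as:gcd},
\[
\lim_{\epsilon\downarrow0}\epsilon\,\E W=\Cj:=(1-\theta)\frac\zeta2+\theta\,\frac{N^2v}2,\qquad\text{where }\theta=\frac{u}{N\mu+u}.
\]
\end{theorem}

\begin{proof}[Proof sketch of Theorem \ref{thm:first}]
Charge each server in advance for its expected undershoot. In a slot with exactly one idle server, the total then rises by about $u$ on average, and each busy queue falls by about $\mu$. These effects cancel in the drift of $W^2+(u/\mu)\norm\Q^2$. The main work is to show that states with two short queues do not affect the limit. The full proof is in Section \ref{sec:pf1}.
\end{proof}

\begin{proposition}\label{prop:ratio}
In the independent model, under Assumptions \ref{as:basic} and \ref{as:gcd}, the ratio of $\Cj$ to the pooled constant is
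\begin{equation}\label{eq:ratio}
1+(N-1)\frac u{N\mu+u}\Big(1+\frac{N^2\mu^2}\zeta\Big).
\end{equation}
\begin{enumerate}[(i)]
\item It equals one if and only if $S_1\le1\le A$ almost surely under the limit law.
\item It is at most $2-1/N$ if $S_1\le1$.
\item It is unbounded over all laws, already for $N=2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Eq.~\eqref{eq:ratio} follows from Theorem \ref{thm:first} and \eqref{eq:params}.

(i) The ratio is one exactly when $u=0$. If $S_1\le1$, then $u=\mu p_0$. Suppose instead that $\PP(S_1\ge2)>0$. Since $\E(A-S_1)>0$, the walk starts above zero with positive probability. It can descend to $1$ without going lower, by Lemma \ref{lem:under} below. It can then take a step $-S_1\le-2$, so $u>0$.

(ii) Cauchy--Schwarz gives $(N\mu)^2\le(1-p_0)\E A^2\le(1-p_0)(\zeta+N^2\mu^2)$. Hence $p_0(1+N^2\mu^2/\zeta)\le1$. Now substitute $u=\mu p_0$ in \eqref{eq:ratio}.

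(iii) Let $S_n\equiv s$, and let $A$ be uniform on $\{2s-1,2s+1\}$ in the limit. Then $\zeta=1$. With probability $1/8$, the walk follows the path $s+1,\,1,\,1-s$. So $(s-1)/8\le u\le s$, and the ratio is at least $s(s-1)/6$.
\end{proof}

\subsection{The Second-Order Term}

\begin{assumption}[Unit Service]\label{as:unit}
Assumption \ref{as:basic} holds, and the law at $\epsilon$ is within total variation distance $O(\epsilon)$ of the limit law. The model is either Markovian, or independent with $S_n\in\{0,1\}$ and with $\PP(A\le1)>0$ under the limit law.
\end{assumption}

This implies Assumption \ref{as:gcd}. It allows the constant service used in \cite[Theorem 2]{source}. Put
\[
r=\frac1{N-1+u/\mu}.
\]
For $N\ge3$ we have $0\le\gamma<r\le1/2$. In the independent model, this follows from $\kappa>p_0$, which holds because $\zeta>0$ and $\zeta\ge p_0N^2\mu^2$. Define
\begin{equation}\label{eq:alpha}
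\alpha=1-\frac2{\arccos\gamma}\arctan\Big(\frac{1-r}{1+r}\sqrt{\frac{1+\gamma}{1-\gamma}}\Big).
\end{equation}
Since $\gamma<r<1$ and $\tan(\frac12\arccos\gamma)=\sqrt{(1-\gamma)/(1+\gamma)}$, we have $0<\alpha<1$. A second exponent controls states with three or more short queues:
\begin{equation}\label{eq:alphastar}
\alpha_*=\max_{2\le j\le N-2}(1-e_j),\qquad e_j=\frac{j(1+\gamma)(1-jr)}{(1+r)(1-j\gamma)} .
\end{equation}
We set $\alpha_*=-\infty$ when $N=3$. In all cases $\alpha_*<1$.

\begin{theorem}\label{thm:second}
Let $N\ge3$ and let Assumption \ref{as:unit} hold. For every $p\in[\alpha,1)$ with $p>\alpha_*$, there are $c,C>0$ such that, for all small $\epsilon$,
\[
c\,\epsilon^{-\alpha}\ \le\ \E W-\frac{\Cj}\epsilon\ \le\ C\epsilon^{-p}.
\]
In particular, if $\alpha>\alpha_*$, then $\E W=\Cj/\epsilon+\Theta(\epsilon^{-\alpha})$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem \ref{thm:second}]
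When two servers are idle, only one can receive the batch. The cancellation behind Theorem \ref{thm:first} then fails, and leaves a remainder of order $\epsilon^{-1}\E[W;Q_1=Q_2=0]$. Two independent queues would be empty together with probability of order $\epsilon^2$, which would give a bounded remainder. Under JIQ, an idle server takes arrivals away from the others. So at $Q_1=0$ the pair $(Q_1,Q_2)$ moves in the direction $(1,-r)$, which favors the corner. We show that this increases the weighted mass of the corner by a factor of order at least $\epsilon^{-\alpha}$. The upper bound is an induction on the number of short queues. The full proof is in Section \ref{sec:pf2}.
\end{proof}

\begin{remark}
Three servers are needed. For $N=2$, Eq.~\eqref{eq:identity} below gives $\E W=\Cj/\epsilon+O(1)$ under Assumption \ref{as:unit}.
\end{remark}

\subsection{Important Special Cases}

\subsubsection{Poisson arrivals and exponential service}

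\begin{proposition}\label{prop:mm}
For every $N\ge3$, the Markovian model satisfies, as $\rho\uparrow1$,
\[
\E W=\frac{2N}{(N+1)(1-\rho)}+\Theta\big((1-\rho)^{-\alpha_N}\big),\qquad\alpha_N=\frac4\pi\arctan\frac1N .
\]
\end{proposition}

\begin{proof}
Here $\theta=1/(N+1)$, $\Cj=N/(N+1)$, $\gamma=0$ and $r=1/N$. The identity $\arctan\frac{1-r}{1+r}=\frac\pi4-\arctan r$ gives $\alpha=\alpha_N$. Also $e_j=j(N-j)/(N+1)$, so $\alpha_*=(5-N)/(N+1)$ for $N\ge4$. This is at most zero for $N\ge5$. For $N=4$ it is $0.2$, while $\alpha_4>0.31$.
\end{proof}

The exponent $\alpha_N$ is irrational, because $e^{i\pi\alpha_N/2}=(N+i)/(N-i)$ is not one of the four roots of unity in $\mathbb Q(i)$.

\subsubsection{The independent model}

\begin{proposition}
In the independent model under Assumption \ref{as:unit}, each of the following implies $\alpha>\alpha_*$:
(a) $N=3$; (b) $N\ge4$ and $\kappa\le N(N-3)/2$; (c) $N\ge6$ and $p_0\ge2/(N-3)$.
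\end{proposition}

\begin{proof}
Case (a) is immediate. In the other cases we show that
\[
e_j=\frac{j(N-1+p_0-j)(N+\kappa)}{(N+p_0)(N-1+\kappa-j)}\ge1 .
\]
The numerator minus the denominator is concave in $j$, so it suffices to check $j=2$ and $j=N-2$. Moreover, $e_j$ increases with $p_0$ and decreases with $\kappa$. At $p_0=0$, the two inequalities read $N(N-3)\ge(6-N)\kappa$ and $N(N-3)\ge2\kappa$, which gives (b). As $\kappa\to\infty$, they read $N+p_0\ge6$ and $(N-3)p_0\ge2$, which gives (c).
\end{proof}

\subsubsection{JIQ can attain the pooled limit slowly}

\begin{proposition}\label{prop:example}
Let $N=3$, $S_n\equiv1$ and $B\ge4$. Let $A=B$ with probability $(2-\epsilon)/(B-1)$, and $A=1$ otherwise. Then JIQ attains the pooled limit, and $\E W$ exceeds the pooled mean queue length by $\Theta(\epsilon^{-\alpha})$. As $B\to\infty$, $\alpha\to\frac4\pi\arctan\frac12>0.59$.
\end{proposition}

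\begin{proof}
Here $u=0$, $\zeta=2(B-3)$, $r=1/2$ and $\gamma=3/(2B)$. The pooled mean is $\zeta/(2\epsilon)+O(1)$ \cite[Appendix B]{source}. Apply Theorem \ref{thm:second} and \eqref{eq:alpha}.
\end{proof}

\section{Numerical Results}\label{sec:num}

Table \ref{tab:mm} evaluates Proposition \ref{prop:mm}.

\begin{table}[ht]
\centering
\caption{JIQ with Poisson arrivals and exponential service}\label{tab:mm}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Number of servers $N$&3&4&5&10&50\\\hline
Ratio to the pooled limit&1.500&1.600&1.667&1.818&1.961\\\hline
Exponent $\alpha_N$&0.410&0.312&0.251&0.127&0.025\\\hline
\end{tabular}
\end{table}

We also compare Theorem \ref{thm:first} with the simulations reported in \cite{source} for $N=10$, $\mu=1$, Poisson batches and load $0.995$. The comparison is informal, since Poisson laws are unbounded. For Poisson service we approximate $u$ by the renewal value $\E[S_1(S_1-1)]/(2\mu)=1/2$. The leading term then gives a mean response time of $71.8$, against the reported $74.2\pm3.5$. For constant service, $u=e^{-10}$ and the leading term gives $10.1$. The reported values are $24.3$ for JIQ and $15.4$ for JSQ, so the leading term alone is a poor approximation there.

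\section{Proof of Main Results}\label{sec:proofs}

Averaging a stationary distribution over permutations of the servers preserves stationarity and the law of $W$. We therefore take $\Q$ to be exchangeable.

\subsection{Boundary Estimates}

For $1\le k\le N$, put
\[
V_k=1+Q_1+\dots+Q_k,\qquad D_k=\Big\{\min_{n\le k}Q_n=0\Big\},\qquad y=\epsilon V_N,\qquad T_k(p)=\E\big[yV_k^{p-1};D_k\big].
\]

\begin{definition}[Test Function]
Let $1\le k<N$ and $0<p<2$. Let $F,g\ge0$ be functions of $(Q_1,\dots,Q_k)$ with $F\le CV_k^p$ and $|\Delta F|+g\le CV_k^{p-1}$. We call $F$ a \emph{$(k,p)$-test function with gain $g$} if
\[
\D F\ge g-C\epsilon V_k^{p-1}\qquad\text{whenever }Q_{k+1},\dots,Q_N>0 .
\]
\end{definition}

Such a function satisfies, in every state,
\begin{equation}\label{eq:all}
\D F\ge g-C\epsilon V_k^{p-1}-CV_k^{p-1}\sum_{n>k}\ind\{Q_n=0\}.
\end{equation}
The last term is a boundary term for one more queue. Indeed, $V_k=V_{k+1}$ when $Q_{k+1}=0$, so exchangeability gives
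\begin{equation}\label{eq:lift}
\sum_{n>k}\E\big[y^mV_k^{p-1};Q_n=0\big]\le N\,\E\big[y^mV_{k+1}^{p-1};D_{k+1}\big],\qquad m\in\{0,1\}.
\end{equation}

Let $\Gamma_k$ be the leading $k\times k$ block of $\Gamma$. For $a\ge0$, let $H=\mathbf1\mathbf1^\top+a\,\mathrm{Id}$ have the same size, and put
\[
d_k(a)=\frac{\mathrm{tr}(H\Gamma_k)}{\lambda_{\max}(H\Gamma_k)} .
\]
Let $\hat u=\E(S_1-A)^+$ under the limit law. We call $p\in(0,2)$ \emph{$k$-admissible} if $p>2-d_k(a)$ for some $a$ with $0\le a<N-k+\hat u/\mu$.

\begin{lemma}\label{lem:power}
If $k<N$ and $p$ is $k$-admissible, there is a $(k,p)$-test function with gain $c(V_k^{p-2}+V_k^{p-1}\ind_{D_k})$.
\end{lemma}
\begin{proof}See Appendix \ref{app:power}.\end{proof}

\begin{lemma}\label{lem:stat}
A stationary distribution exists. Under any exchangeable one:
\begin{enumerate}[(i)]
\item $\E V_N^s=O(\epsilon^{-s})$ for each $s>0$, so $\E\D F=0$ for every polynomially bounded $F$;
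\item $\E V_1^{-s}=O(\epsilon^s)$ for each $s\in(0,1)$, so $\PP(Q_1\le L)\to0$ for each fixed $L$;
\item $T_N(p)=O(\epsilon^{2-p})$ for each $p\in(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:stat}.\end{proof}

\begin{lemma}\label{lem:transfer}
Let $0<p<1$.
\begin{enumerate}[(i)]
\item If a $(k,p)$-test function has gain $g$, then $\E[yg]\le C\epsilon^{2-p}+CT_{k+1}(p)$.
\item If $j\le N$ and $p$ is $k$-admissible for all $k$ with $j\le k<N$, then $T_j(p)\le C\epsilon^{2-p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta(yF)=y\Delta F+F\Delta y+\Delta y\,\Delta F$. We have $\D y\ge-\epsilon^2$ and $|\Delta y|\le C\epsilon$. So $\E\D(yF)=0$, together with \eqref{eq:all} and \eqref{eq:lift}, gives
\[
\E[yg]\le C\epsilon\,\E\big[(y+1)V_k^{p-1}\big]+C\epsilon^2\E V_k^p+CT_{k+1}(p).
\]
The middle term is $O(\epsilon^{2-p})$ by Lemma \ref{lem:stat}(i). In the first term, use $V_k^{p-1}\le V_1^{p-1}$ and apply H\"older's inequality, with an exponent $s>1$ on this factor such that $s(1-p)<1$. Parts (i) and (ii) of Lemma \ref{lem:stat} then give $O(\epsilon^{2-p})$ again. This proves (i).

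By (i) and Lemma \ref{lem:power}, $T_k(p)\le C\epsilon^{2-p}+CT_{k+1}(p)$ for $j\le k<N$. Part (ii) follows by downward induction from Lemma \ref{lem:stat}(iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:first}}\label{sec:pf1}

We need a form of the renewal theorem that is uniform in $\epsilon$.

\begin{lemma}\label{lem:under}
Under Assumptions \ref{as:basic} and \ref{as:gcd}, there are $\delta,c_0>0$ such that the following hold for the limit law and for all small $\epsilon$. The first position of the walk below its starting point is exactly one below with probability at least $\delta$. Also,
\[
|\phi_\epsilon(q+j)-\phi_\epsilon(q)|\le Ce^{-c_0q}\qquad(q\ge0,\ |j|\le B).
\]
Finally, $u_\epsilon\to u$.
\end{lemma}
\begin{proof}See Appendix \ref{app:under}.\end{proof}

Let $\psi(q)=q+\phi_\epsilon(q)$ and $Y_n=\psi(Q_n)$, so that $|Y_n-Q_n|\le B$. At zero drift, $\psi$ is the classical harmonic function of the killed walk. Since $\psi$ vanishes on $(-\infty,0]$, the next value of $Y_n$ is $\psi(Q_n+A\ind\{J=n\}-S_n)$. Define
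\[
\mathcal E=\sum_{i\ne n}\ind\{Q_i=0\}e^{-c_0Q_n},
\]
where the sum is over ordered pairs. There are three cases.
\begin{itemize}
\item If $I=0$, then $\D Y_n=-\epsilon/N$, because $\phi_\epsilon(q)=\E\phi_\epsilon(q+X_1)$ for $q\ge1$.
\item If $i$ is the only idle server, then $Y_i=0$ and $\D Y_i=\lambda-\mu+u_\epsilon$. For $n\ne i$, Lemma \ref{lem:under} gives $\D Y_n=-\mu+O(\mathcal E)$.
\item If $I\ge2$, then $\mathcal E\ge1$ and all these drifts are bounded.
\end{itemize}
Put
\begin{equation}\label{eq:f}
f(\z)=\Big(\sum_nz_n\Big)^2+a\norm\z^2,\qquad a=\frac{Nu_\epsilon}\lambda,\qquad\text{so that}\quad u_\epsilon-\epsilon-a\mu=-\epsilon\Big(1+\frac aN\Big).
\end{equation}
Expanding the squares gives
\[
\D f(\Y)=2\Big(\sum_nY_n\Big)\sum_n\D Y_n+2a\sum_nY_n\D Y_n+\E[f(\Delta\Y)\mid\Q].
\]
By the last identity in \eqref{eq:f}, in all three cases the first two terms add up to
\[
-2\epsilon(1+a/N)\sum_nY_n+O(V_N\mathcal E).
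\]
The third term is $\E f(\X)+O(\sum_ne^{-c_0Q_n})$. For $I=0$ this follows from Lemma \ref{lem:under}, and for $I\ge1$ the sum is at least one. Taking expectations,
\begin{equation}\label{eq:first}
2\epsilon\Big(1+\frac aN\Big)\E W=\E f(\X)+O\big(\epsilon+\E e^{-c_0Q_1}+\E[V_N\mathcal E]\big).
\end{equation}

Lemma \ref{lem:stat}(ii) gives $\E e^{-c_0Q_1}\to0$. For $2\le k<N$ we have $1/2<N-k$. We also have $d_k(1/2)>1$, because the matrix in its definition has $k$ positive eigenvalues. Hence some $p<1$ is $k$-admissible for all these $k$. By Lemma \ref{lem:transfer}(ii),
\[
\E[V_N\mathcal E]\le C\,\E\big[V_NV_2^{p-1};Q_1=0\big]\le C\epsilon^{-1}T_2(p)\le C\epsilon^{1-p}\to0 .
\]
Finally, $a\to u/\mu$ and $\E f(\X)\to\zeta+Nvu/\mu$. So \eqref{eq:first} gives
\[
\epsilon\E W\to\frac{\zeta+Nvu/\mu}{2(1+u/(N\mu))}=\Cj . \qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:second}}\label{sec:pf2}

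The next lemma provides two perturbations of the harmonic function of \cite{vw}, one for each bound.

\begin{lemma}\label{lem:wedge}
Let $N\ge3$ and let Assumption \ref{as:unit} hold.
\begin{enumerate}[(i)]
\item There is a $(2,\alpha)$-test function with gain $c\,\ind\{Q_1=Q_2=0\}$.
\item There are a constant $L_0$ and functions $G,G_1,G_2$ of $(Q_1,Q_2)$, not depending on $\epsilon$, with the following properties. In every state, $0\le G\le CV_2^\alpha$ and $|\Delta G|\le C$. When $V_2>L_0$,
\begin{gather}
\D G\le-c\epsilon V_2^{\alpha-1}\ \text{ if }I=0,\qquad \D G\le C\epsilon V_2^{\alpha-1}\ \text{ if }I\ge1,\label{eq:Gdrift}\\
\Delta G=G_1\Delta Q_1+G_2\Delta Q_2+O(V_2^{\alpha-2}),\qquad G_1+G_2\ge cV_2^{\alpha-1}.\label{eq:Ggrad}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:wedge}.\end{proof}

\textbf{Step 1: reduction to two idle servers.}
With unit service, only idle servers waste service. If $I=0$, then $\Delta\Q=\X$. If $I\ge1$, then
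\[
\D W=-\epsilon+u_\epsilon+(I-1)\mu,\qquad\sum_nQ_n\D Q_n=-\mu W .
\]
Take $f$ and $a$ from \eqref{eq:f}. Setting the mean drifts of $W$ and $f(\Q)$ to zero gives
\begin{align}
\epsilon&=u_\epsilon\PP(I\ge1)+\mu\E(I-1)^+,\label{eq:waste}\\
2\epsilon(1+a/N)\E W&=\E f(\Delta\Q)+2\mu\E[W(I-1)^+].\notag
\end{align}
The total wasted service is nonnegative and bounded, and has mean $\epsilon$. Hence $\E(\Delta W)^2=\zeta+O(\epsilon)$. Also $\E\norm{\Delta\Q}^2=Nv+O(\epsilon+\PP(I\ge1))$, and $a\PP(I\ge1)=O(\epsilon)$ by \eqref{eq:waste}. Since $a=u/\mu+O(\epsilon)$, we obtain
\begin{equation}\label{eq:identity}
\E W=\frac\Cj\epsilon+\frac{\mu\,\E[W(I-1)^+]}{\epsilon(1+a/N)}+O(1).
\end{equation}
This holds for $N=2$ as well, and then $W(I-1)^+=0$.

By \eqref{eq:waste}, replacing $W$ by $V_N$ in the numerator changes the right side by $O(1)$. Furthermore, $(I-1)^+\asymp\binom I2$. By exchangeability, it now suffices to prove
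\begin{equation}\label{eq:goal}
c\epsilon^{2-\alpha}\le\Psi\le C\epsilon^{2-p},\qquad\text{where }\Psi:=\E[y;Q_1=Q_2=0].
\end{equation}

\textbf{Step 2: the upper bound.}
Let $3\le k<N$ and $j=k-1$. In this step, $a$ is the free parameter in $d_k(a)$. The eigenvalues of $H\Gamma_k$ are $v(k+a)(1-j\gamma)$, once, and $va(1+\gamma)$, $j$ times. Here $\hat u=u$, so $a$ may approach $1/r-j$. At that value, the eigenvalues are $v/r$ times
\[
(1+r)(1-j\gamma)\qquad\text{and}\qquad(1+\gamma)(1-jr).
\]
The first is the larger, since $r>\gamma$. So $d_k(a)\to1+e_j$, and $p>\alpha_*$ implies that $p$ is $k$-admissible. Lemmas \ref{lem:wedge}(i) and \ref{lem:transfer} now give
\[
\Psi\le C\epsilon^{2-\alpha}+CT_3(\alpha)\le C\epsilon^{2-\alpha}+CT_3(p)\le C\epsilon^{2-p}.
\]

\textbf{Step 3: a barrier for the lower bound.}
We must show that the corner is visited often while $W$ is large. For constants $M\ge2N$, $m\ge2$ and $\Lambda>0$, and an integer $L\ge L_0$, define
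\[
\tilde V=W+M,\qquad x=\epsilon\tilde V,\qquad\eta=\log\frac x{1+x},\qquad Z=m\eta-\Lambda\epsilon^\alpha G,\qquad\Phi=e^Z .
\]
Then $0<\Phi\le\min(1,x)^2$. Let $\mathcal G=\{I=0,\ V_2>L\}$.

As a function of $W$, $\eta$ has $\eta'=1/(\tilde V(1+x))$ and $|\eta''|\le2\eta'/\tilde V$. Therefore $\Delta\eta=\eta'\Delta W+O(\eta'/\tilde V)$, uniformly in $M$. Since $\D W\ge-\epsilon$ and $\epsilon\eta'\le\tilde V^{-2}$, every state satisfies
\begin{equation}\label{eq:eta}
\D\eta\ge-C_1\epsilon^2/x^2,
\end{equation}
with $C_1$ independent of $M$.

On $\mathcal G$, Eq.~\eqref{eq:Ggrad} gives
\[
\Delta Z=\mathbf w\cdot\X+O\Big(\frac{m\eta'}M+\frac{\Lambda\epsilon^\alpha V_2^{\alpha-1}}L\Big),\qquad\mathbf w=m\eta'\mathbf1-\Lambda\epsilon^\alpha(G_1,G_2,0,\dots,0).
\]
Here we use $N\ge3$. We have $w_3=m\eta'$ and $2w_3-w_1-w_2=\Lambda\epsilon^\alpha(G_1+G_2)$, so
\[
\norm{\mathbf w}\ge c\big(m\eta'+\Lambda\epsilon^\alpha V_2^{\alpha-1}\big).
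\]
Since $\Gamma$ is positive definite, $\E[(\mathbf w\cdot\X)^2\mid\Q]\ge c\norm{\mathbf w}^2$. By Minkowski's inequality, we can fix $L$ and $M_0$ so large that, for all $M\ge M_0$, the following hold on $\mathcal G$:
\begin{equation}\label{eq:var}
\frac14\E[(\Delta Z)^2\mid\Q]\ge\frac{c_1m^2\epsilon^2}{x^2(1+x)^2},\qquad-\epsilon^\alpha\D G\ge c_2\epsilon^2x^{\alpha-1}.
\end{equation}
The second inequality is \eqref{eq:Gdrift} combined with $V_2\le\tilde V$. None of $L,M_0,c_1,c_2$ depends on $m$, $\Lambda$ or $M$.

Choose $m$ with $c_1m^2/4\ge C_1m+1$, and set $\Lambda=(C_1m+1)/c_2$. Then choose $M\ge M_0$ so that $m|\Delta\eta|\le1/2$. For small $\epsilon$, we have $|\Delta Z|\le1$. Since $e^z\ge1+z+z^2/4$ on $[-1,1]$, Eqs.~\eqref{eq:eta} and \eqref{eq:var} show that on $\mathcal G$,
\[
\D\Phi\ge\frac{\epsilon^2\Phi}{x^2}\Big(-C_1m+\frac{c_1m^2}{(1+x)^2}+c_2\Lambda x^{1+\alpha}\Big)\ge\frac{\epsilon^2\Phi}{x^2}.
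\]
The last inequality uses the choice of $m$ when $x\le1$, and the choice of $\Lambda$ when $x\ge1$.

Off $\mathcal G$, use $\D\Phi\ge\Phi\,\D Z$. By \eqref{eq:eta}, \eqref{eq:Gdrift} and the bounds $|\Delta G|\le C$ and $\Phi\le\min(1,x^2,My)$,
\[
\D\Phi\ge-C\epsilon^2\big(1+(\epsilon V_2)^{\alpha-1}\big)-C\epsilon^\alpha y\,\ind\{V_2\le L\}.
\]
Since $\E\D\Phi=0$, we conclude that
\begin{equation}\label{eq:barrier}
C\epsilon^{\alpha-2}\E[y;V_2\le L]\ge\E[\Phi/x^2;\mathcal G]-C\,\E\big[1+(\epsilon V_2)^{\alpha-1};\mathcal G^c\big].
\end{equation}

By Lemma \ref{lem:stat}(ii), $\PP(\mathcal G^c)\to0$, and $(\epsilon V_2)^{\alpha-1}$ has a uniformly bounded moment of some order above one. So the last term in \eqref{eq:barrier} tends to zero. Next, $\E x\to\Cj>0$ and $\E x^2\le C$. The Paley--Zygmund and Markov inequalities give a $\delta'>0$ with $\PP(\delta'\le x\le1/\delta')\ge\delta'$. On this event $\Phi/x^2\ge c$, because $\epsilon^\alpha G\le Cx^\alpha$. Therefore
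\begin{equation}\label{eq:near}
\E[y;V_2\le L]\ge c\epsilon^{2-\alpha}.
\end{equation}

\textbf{Step 4: reaching the corner.}
From any state, with probability at least $c$, the sum $Q_1+Q_2$ either decreases or stays at zero. In the Markovian model, one suitable service event achieves this. In the independent model, it suffices that $A\le1$, that $S_1=S_2=1$, and that the batch goes to an idle server or to server $3$.

So from any state with $V_2\le L$, the chain is in $\{Q_1=Q_2=0\}$ after $L$ slots with probability at least $c^L$. In these slots, $y$ falls by a factor of at most $1+NL$. Stationarity gives $\Psi\ge c\,\E[y;V_2\le L]$. Together with \eqref{eq:near}, this proves \eqref{eq:goal}.\qed

\section{Conclusion}

For identical servers with bounded, aperiodic and nondegenerate laws, the loss of JIQ in heavy traffic is determined by the first two moments and one mean undershoot. With unit service and at least three servers, under Assumption \ref{as:unit}, pairs of idle servers add a term of order at least $\epsilon^{-\alpha}$. This order is exact when $\alpha>\alpha_*$, which includes every Markovian system with $N\ge3$.

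Three questions remain open. We do not know whether the lower bound is tight when $\alpha\le\alpha_*$. We have not shown that the second-order term, multiplied by $\epsilon^\alpha$, converges. We have also not determined its order when servers can complete several jobs in a slot.

\appendix

\section{Proof of Lemma \ref{lem:power}}\label{app:power}

Fix $a$ as in the definition of admissibility. Put $f(\z)=\z^\top H\z$ and $F_0=f^{p/2}$. On the nonnegative orthant minus the origin, $f\asymp\norm\z^2$, the function $F_0$ is nondecreasing in each coordinate, and its derivatives of order $j$ are $O(\norm\z^{p-j})$. Let $F=F_0(\z)$ with $\z=(Q_1+M,\dots,Q_k+M)$ and $M\ge2B$. The constants in the two cases below do not depend on $M$.

\emph{No server is idle.} Write $\mathcal L=\frac12\sum_{i,j\le k}\Gamma_{ij}\partial_i\partial_j$. Since $\z^\top H\Gamma_kH\z\le\lambda_{\max}(H\Gamma_k)f(\z)$ and $d_k(a)>2-p$,
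\[
\mathcal LF_0=\frac p2f^{p/2-2}\Big(f\,\mathrm{tr}(H\Gamma_k)-(2-p)\,\z^\top H\Gamma_kH\z\Big)\ge c\norm\z^{p-2}.
\]
We have $\Delta Q_n\ge X_n$ and $\E X_iX_j\to\Gamma_{ij}$. Monotonicity and Taylor's theorem give
\[
\D F\ge-C\epsilon\norm\z^{p-1}+\big(c-o(1)-C/M\big)\norm\z^{p-2},
\]
where the $o(1)$ term is uniform in the state.

\emph{Some server is idle, and all idle servers are among the first $k$.} Let $\bb=(\D Q_n)_{n\le k}$, $s=\sum_{n\le k}b_n$ and $w=\sum_{n\le k}Q_n$. Each $b_n\ge-\mu$. The batch goes to an idle server among the first $k$, so
\[
s\ge\lambda-k\mu+\E(S_1-A)^+\to(N-k)\mu+\hat u>a\mu .
\]
It follows that
\[
\z^\top H\bb=(w+kM)s+a\Big(\sum_{n\le k}Q_nb_n+Ms\Big)\ge w(s-a\mu)+kMs\ge c\norm\z .
\]
Since $\nabla F_0=pf^{p/2-1}H\z$, Taylor's theorem gives $\D F\ge(c-C/M)\norm\z^{p-1}$.

Now fix $M$ large. Then $\norm\z\asymp V_k$, and the two cases give the stated gain. The bounds on $F$ and $\Delta F$ follow from those on $F_0$ and its gradient.\qed

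\section{Proof of Lemma \ref{lem:stat}}\label{app:stat}

Taking positive parts does not increase the norm. Hence $\D\norm\Q^2\le-2\epsilon W/N+C$ if $I=0$, and $\D\norm\Q^2\le-2\mu W+C$ if $I\ge1$. Also $|\Delta\norm\Q^2|\le CV_N$ and $1+\norm\Q^2\asymp V_N^2$. For each $q>1$, Taylor's theorem gives
\begin{equation}\label{eq:foster}
\D(1+\norm\Q^2)^{q/2}\le-c(\epsilon+\ind_{D_N})V_N^{q-1}+CV_N^{q-2}.
\end{equation}
For $q\ge2$, the right side is at most $-c\epsilon V_N^{q-1}+C\epsilon^{2-q}$, with new constants. So the time averages of the chain are tight, and a stationary distribution exists.

We use the following comparison theorem \cite{gz}: if $F,g\ge0$ and $\D F\le-g+b$ for a constant $b$, then $\E g\le b$ under every stationary distribution. It gives $\E V_N^{q-1}\le C\epsilon^{1-q}$ for $q\ge2$. Jensen's inequality completes the proof of (i).

Now let $1<q<2$. In every state $\Delta W\ge A-\sum_nS_n$. Since $\zeta>0$, Taylor's theorem gives
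\[
\D(W+2NB)^q\ge cV_N^{q-2}-C\epsilon V_N^{q-1}.
\]
By (i), $\E V_N^{q-2}\le C\epsilon^{2-q}$. Taking expectations in \eqref{eq:foster}, we get
\begin{equation}\label{eq:top}
\E[V_N^{q-1};D_N]\le C\epsilon^{2-q}.
\end{equation}
Setting $q=1+p$ and multiplying by $\epsilon$ proves (iii).

Since $d_k(0)=1$, the exponent $q$ is $k$-admissible for every $k<N$. Lemma \ref{lem:power}, \eqref{eq:all} and \eqref{eq:lift} with $m=0$ give
\[
\E V_k^{q-2}+\E[V_k^{q-1};D_k]\le C\epsilon^{2-q}+C\,\E[V_{k+1}^{q-1};D_{k+1}].
\]
Downward induction from \eqref{eq:top} yields $\E V_1^{q-2}\le C\epsilon^{2-q}$, which is (ii).\qed

\section{Proof of Lemma \ref{lem:under}}\label{app:under}

The walk is nondegenerate with nonpositive mean, so it almost surely goes below every level. Under the limit law, the possible values of $X_1$ have both signs, and by Assumption \ref{as:gcd} their greatest common divisor is one. So $-1$ is a finite sum of these values. Arrange the terms in decreasing order. Then all partial sums before the last are nonnegative. The probability of this path is at least some $\delta>0$ for all small $\epsilon$, which proves the first claim.

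Let $\ell\in\{1,\dots,B\}$ be the depth of the first position below the starting point. Then $\phi_\epsilon(q)=\E\phi_\epsilon(q-\ell)$ for $q\ge1$. For $q\ge0$, let $\mathcal J_q\subseteq[0,B]$ be the convex hull of $\phi_\epsilon(q-B+1),\dots,\phi_\epsilon(q)$. Since $\PP(\ell=1)\ge\delta$, induction on $i\ge0$ shows that
\[
\phi_\epsilon(q+i)\in\delta^i\phi_\epsilon(q)+(1-\delta^i)\mathcal J_q\subseteq\mathcal J_q .
\]
Hence the intervals are nested, and $\mathcal J_{q+B}\subseteq\delta^B\phi_\epsilon(q)+(1-\delta^B)\mathcal J_q$. Their lengths decay geometrically, which proves the second claim.

Finally, fix $q$ and $n$. The contribution to $\phi_\epsilon(q)$ from paths stopped within $n$ steps is continuous in the step law. The rest is at most $B$ times the probability of not stopping within $n$ steps. That probability is also continuous in the step law, and under the limit law it tends to zero as $n\to\infty$. So $\phi_\epsilon(q)$ converges to its value under the limit law, and $u_\epsilon\to u$.\qed

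\section{Proof of Lemma \ref{lem:wedge}}\label{app:wedge}

\textbf{The harmonic function.} Let $\xi=\arccos\gamma\in(0,\pi/2]$. Introduce coordinates $(R,\vartheta)$ by
\[
z_1=R\sin(\xi/2+\vartheta),\qquad z_2=R\sin(\xi/2-\vartheta).
\]
The map from $Re^{i\vartheta}$ to $\z$ is real-linear, and the quadrant is $\{|\vartheta|\le\xi/2\}$. This map sends a standard planar Gaussian vector to one with unit variances and covariance $-\cos\xi=-\gamma$. So $\mathcal L=\frac12\sum_{i,j\le2}\Gamma_{ij}\partial_i\partial_j$ is $v/2$ times the Laplacian in the polar coordinates $(R,\vartheta)$.

We work in the larger cone $\mathcal K=\{R>0,\ |\vartheta|\le3\xi/4\}$, with $h=R^\alpha\cos(\alpha\vartheta)\asymp R^\alpha$. Then
\begin{equation}\label{eq:h1}
\mathcal Lh=0,\qquad\mathcal LR^{\alpha-1}=\tfrac v2(1-\alpha)^2R^{\alpha-3}.
\end{equation}
The derivative of $h$ in the complex direction $e^{i\chi}$ is $\alpha R^{\alpha-1}\cos(\chi-(1-\alpha)\vartheta)$. The vector $(1,1)$ corresponds to $\chi=0$. The vector $(1,-r)$ corresponds to the complex number
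\[
\frac{1-r}{2\sin(\xi/2)}+i\,\frac{1+r}{2\cos(\xi/2)},
\]
whose argument is $\pi/2-(1-\alpha)\xi/2$ by \eqref{eq:alpha}. The derivative of $h$ along it is therefore a positive constant times $R^{\alpha-1}\sin((1-\alpha)(\xi/2+\vartheta))$. On $\mathcal K$, we have $\xi/2+\vartheta\in[-\pi/8,5\pi/8]$. Taking gradients in $\z$, we obtain
\begin{equation}\label{eq:h2}
(1,1)\cdot\nabla h\asymp R^{\alpha-1},\qquad(1,-r)\cdot\nabla h=z_1R^{\alpha-2}\omega(\vartheta),
\end{equation}
where $\omega$ lies between two positive constants. The symmetric statement holds for $(-r,1)$ and $z_2$.

\textbf{The two perturbations.} Let
\[
F_\pm=h\pm KR^{\alpha-1},\qquad\text{evaluated at }\z=(Q_1\pm M,\,Q_2\pm M).
\]
We choose $K\ge1$, then $M$, then $L_0$, each large in terms of those before it. We use $F_+$ in all states. We put $G=F_-$ when $V_2>L_0/2$, and $G=0$ otherwise, and we compute its drift only when $V_2>L_0$.

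With these choices, all the points and one-step segments that we use lie in $\mathcal K$, and $R/K$ is as large as we wish on them. There $F_\pm\asymp R^\alpha$ and $(1,1)\cdot\nabla F_\pm\asymp R^{\alpha-1}$. The derivatives of order $j\le3$ are $O(R^{\alpha-j})$. The constants in these estimates, and in the drift estimates below, do not depend on $K$, $M$ or $L_0$. Once these are fixed, $R\asymp V_2$. This gives the required bounds on the two functions and their increments. It also gives \eqref{eq:Ggrad}, with $(G_1,G_2)=\nabla F_-$.

\textbf{States with no idle server.} Here $\Delta\Q=\X$ and $\E X_iX_j=\Gamma_{ij}+O(\epsilon)$. By \eqref{eq:h1} and Taylor's theorem,
\[
\D F_\pm=-\frac\epsilon N(1,1)\cdot\nabla F_\pm\pm\frac{Kv}2(1-\alpha)^2R^{\alpha-3}+O(\epsilon R^{\alpha-2}+R^{\alpha-3}).
\]
Fix $K$ so that the second term dominates the $O(R^{\alpha-3})$ error. Since $R$ is large, we get $\D F_+\ge-C\epsilon R^{\alpha-1}$ and $\D F_-\le-c\epsilon R^{\alpha-1}$.

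\textbf{States with an idle server.} Let $\bb=(\D Q_1,\D Q_2)$. Then
\[
\D F_\pm=\bb\cdot\nabla h+O(KR^{\alpha-2}).
\]
A busy queue has drift $-\mu$. An idle queue has drift $(\lambda-\mu+u_\epsilon)/I=(\mu/r+O(\epsilon))/I$.

For $F_+$, only states with $Q_3,\dots,Q_N>0$ matter. Suppose that server $1$ is the only idle server. Then $\bb=(\mu/r)(1,-r)+O(\epsilon)$ and $z_1=M$. By \eqref{eq:h2}, for large $M$,
\[
\D F_+\ge(cM-CK)R^{\alpha-2}-C\epsilon R^{\alpha-1}\ge-C\epsilon R^{\alpha-1}.
\]
The case of server $2$ is symmetric. If both are idle, then $\bb=(\mu/(2r)+O(\epsilon))(1,1)$ and $R\asymp M$. So $\D F_+\ge cM^{\alpha-1}-CKM^{\alpha-2}>0$ for large $M$. This proves (i).

For $F_-$, suppose first that $Q_1=0$. Then $Q_2>0$, since $V_2>L_0$. Thus $\bb=(b_1,-\mu)$ with $0\le b_1\le\mu/r+O(\epsilon)$, however many other servers are idle. Write
\[
\bb=t(1,-r)-s(1,1),\qquad t=\frac{b_1+\mu}{1+r}\ge\frac\mu2,\qquad s=\frac{\mu-rb_1}{1+r}\ge-C\epsilon .
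\]
Now $z_1=-M$, so \eqref{eq:h2} gives, for large $M$,
\[
\D F_-\le(-cM+CK)R^{\alpha-2}+C\epsilon R^{\alpha-1}\le C\epsilon R^{\alpha-1}.
\]
The case $Q_2=0$ is symmetric. In the remaining case, $Q_1,Q_2>0$ and another server is idle. Then $\bb=-\mu(1,1)$, and $\D F_-\le-cR^{\alpha-1}+CKR^{\alpha-2}\le0$. This proves \eqref{eq:Gdrift} and completes the proof of (ii).\qed

\end{document}
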